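# The number of facets of the toric homogeneous Markov chain model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the design polytope of the $S$-state toric homogeneous Markov chain model without self-loops and initial parameters. For three states, Haws, Martín del Campo, Takemura and Yoshida showed that it has 24 facets at every time $T\ge5$, given by inequalities whose form depends on $T$ modulo 6. We ask what becomes of the numbers 24 and 6 for more states. For $S\ge3$ and $T\ge6$, we prove that the logarithm of the number of facets is within absolute constant factors of $ST\ln(2S/T)$ when $T\le S$, and of $S^2$ when $T\ge S$. The upper bound $2^{O(S^2)}$ holds for the number of all faces, at every time. The combinatorial type is eventually periodic in $T$, with least period $\operatorname{lcm}(1,\dots,S)$. When $S-1$ is a power of an odd prime, in particular for four states, the number of facets never becomes constant.

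**Keywords:** toric homogeneous Markov chains · polytopes · facets · shortest walks

## 1 Introduction

A time-homogeneous Markov chain on the states $[S]=\{1,\dots,S\}$ is specified by an initial distribution and one transition matrix, which is used at every step. The toric homogeneous Markov chain (THMC) model [10] drops the requirement that the rows of this matrix sum to one. In the version without initial parameters and self-loops, a word $w=s_1\cdots s_T$ with $s_t\ne s_{t+1}$ has probability proportional to
$$p_{s_1s_2}\,p_{s_2s_3}\cdots p_{s_{T-1}s_T}.$$
The sufficient statistic is the vector of transition counts. The convex hull of the count vectors of all such words is the *design polytope* $P_S^T$. Its facets are the obstructions to maximum likelihood estimation: the estimate exists exactly when the average of the observed count vectors lies on no facet [1, 3].

Haws, Martín del Campo, Takemura and Yoshida [5] proved that $P_3^T$ has 24 facets for every $T\ge5$, and listed them according to $T$ modulo 6. From this they obtained normality and a bound on the Markov degree, which Norén [8] lowered to two. Earlier computations had suggested that the $f$-vector of $P_3^T$ is eventually periodic [6].

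For arbitrary $S$, the closest work is that of Kuo [7], who allows self-loops and fixes the initial state. He bounds the number of vertices for large $T$ by $\exp O(S^2\ln S)$. He also shows that this number is eventually periodic, with a period dividing $\operatorname{lcm}(1,\dots,S)$. A facet is spanned by fewer than $S^2$ vertices, so his bound allows $\exp O(S^4\ln S)$ facets. We know of no better published bound.

In this paper we ask what replaces the numbers 24 and 6 when there are $S$ states. Let $f(S,T)$ be the number of facets of $P_S^T$. We show that, for $S\ge3$ and $T\ge6$,
$$\ln f(S,T)=\begin{cases}\Theta\big(ST\ln(2S/T)\big)&\text{if }T\le S,\\ \Theta(S^2)&\text{if }T\ge S,\end{cases}$$
with absolute implied constants. Thus the order of $\ln f$ stops growing once the length of the words reaches the number of states. We also show that the least eventual period of the combinatorial type is exactly $\operatorname{lcm}(1,\dots,S)$. Finally, if $S-1$ is a power of an odd prime and $T\ge6$, then $f(S,T)\ne f(S,T+1)$. The constancy found in [5] therefore fails already for four states.

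The main difficulty is an upper bound that is uniform in $T$. Graham, Yao and Yao [4] proved that a complete graph on $S$ vertices has only $2^{O(S^2)}$ patterns of shortest paths. We borrow their idea of recovering a pattern from the number of times each piece is used. Here, however, the number of steps is prescribed, so optimal walks revisit states and there are $S^2T$ possible pieces. We select $O(S^2)$ of them by giving the states random priorities, as in randomized search trees [9].

Section 2 fixes notation. Section 3 counts the facets, and Section 4 treats the dependence on the residue of $T$. Section 5 discusses variants of the model and open questions.

## 2 Notation

### 2.1 The design polytope

A *walk* $w$ is a sequence of states, and $|w|\ge0$ is its number of steps. Self-loops are excluded unless we say otherwise. A *word* of length $T$ is a walk with
$$N:=T-1$$
steps. When two walks are concatenated, the last state of the first is identified with the first state of the second. A *simple path* repeats no state. A *simple cycle* is a closed walk with $m\ge1$ steps and $m$ distinct states.

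The count vector $\mathbf a_w$ records how often $w$ uses each transition $ij$. The count vectors of the words are the columns of the design matrix, and $P_S^T$ is their convex hull. It lies in the hyperplane $\sum x_{ij}=N$, so every affine function on it is the restriction of a linear one. We write $x_{i+}=\sum_jx_{ij}$ and $x_{+i}=\sum_jx_{ji}$.

Forbidding a set of transitions defines a face of $P_S^T$. So does prescribing an initial state $i$ and a final state $j\neq i$, since this means equality in $x_{i+}-x_{+i}\le1$ and $x_{+j}-x_{j+}\le1$.

We use two standard facts about polytopes [11]. A face has at most as many facets as the whole polytope. A face contains given points of the polytope if and only if it contains their average.

**Lemma 2.1** (see also [6]). *For $S\ge3$ and $T\ge4$, the columns span $\mathbb R^{S(S-1)}$.*

*Proof.* Any two states, equal or not, are joined by a walk with any prescribed number $\ell\ge2$ of steps. Hence any two transitions are the first and last steps of some walk with $N+1$ steps. Deleting one or the other of these steps gives two columns, which differ by the difference of the two unit vectors. These differences and one column span the space. ∎

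So each facet has an inequality $\mathbf c\cdot\mathbf x\ge0$ that is unique up to a positive factor. We call $\mathbf c$ its *normal*. A facet is *trivial* if it lies in a coordinate hyperplane. There are at most $S(S-1)$ trivial facets.

### 2.2 Weights and potentials

Given $\mathbf c$, we call $\mathbf c\cdot\mathbf a_w$ the *weight* of $w$. For $0\le t\le N$, the *potential* $\pi_{v,t}$ is the least weight of a walk with $t$ steps ending at $v$. The *slacks*
$$\sigma_{ijt}=\pi_{i,t}+c_{ij}-\pi_{j,t+1}\qquad(0\le t<N)$$
are non-negative.

Suppose that $\mathbf c$ is the normal of a facet. Then every step of a word of weight zero has slack zero, because otherwise a prefix could be replaced by a lighter one. If the facet is non-trivial, every transition occurs in such a word. Therefore
$$c_{ij}=\max_{0\le t<N}\,(\pi_{j,t+1}-\pi_{i,t})\qquad\text{for every non-trivial facet.}\tag{2.1}$$

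## 3 Facets of the design polytope

### 3.1 A family of facets

We first construct facets from rigid configurations of points and hyperplanes. The face used in the proof is isomorphic to a face of the marginal polytope of the no-three-way interaction model, whose facets were studied in [3].

**Proposition 3.1.** *Let $m,q\ge2$ and $n\ge1$. If $S\ge4mq+n$ and $T\ge m+4$, then $f(S,T)\ge q^{mn}$.*

*Proof.* We work with points $y=(y_1,\dots,y_m)$ and put $y_0=0$. Let $H$ be the set of the following $mq+m$ hyperplanes:
$$y_t-y_0=i\quad(1\le t\le m,\ 0\le i<q),\qquad y_t-y_1=0\quad(2\le t\le m),\qquad y_2-y_1=1.$$
Write the equation of $h\in H$ as $y_{h^+}-y_{h^-}=\theta_h$.

Let $B$ be a set with $2q-1+n$ elements. A *placement* assigns a point $y_b\in\{0,\dots,q-1\}^m$ to each $b\in B$. The first $2q-1$ elements always receive the points
$$(i,i,\dots,i)\quad(0\le i<q),\qquad(i,i+1,0,\dots,0)\quad(0\le i<q-1),\tag{3.1}$$
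and the other $n$ points are arbitrary. There are $q^{mn}$ placements.

Take as states the elements of $H$ and $B$, together with $u_0,\dots,u_m$ and $z_0,\dots,z_m$. The indices of $z$ are read modulo $m+1$. This uses $mq+3m+2q+1+n\le S$ states. Allow only the transitions
$$u_t\to u_{t+1},\qquad u_{h^+}\to h,\qquad u_{h^-}\to h,\qquad h\to b,\qquad b\to z_t,\qquad z_t\to z_{t+1}.$$
Let $F_0$ be the face spanned by the allowed words from $u_0$ to $z_{T-4}$. A word $u_0\cdots u_t\,h\,b\,z_{t'}\cdots$ ends at $z_{t'+T-4-t}$, which forces $t'=t$. So $F_0$ has exactly one word $w(t,h,b)$ for each $h\in H$, $b\in B$ and $t\in\{h^-,h^+\}$. The weight functions on these words are precisely the functions
$$\alpha_{t,h}+\gamma_{h,b}+\eta_{b,t}.\tag{3.2}$$
Indeed, the steps among the $u$'s and among the $z$'s depend only on $t$, and their weights can be absorbed into $\alpha$. It suffices to attach a different facet of $F_0$ to each placement.

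*Non-negativity.* Put $\phi_{h,b}=y_{b,h^+}-y_{b,h^-}-\theta_h$, and choose
$$\eta_{b,t}=y_{b,t},\qquad\alpha_{h^-,h}=0,\qquad\alpha_{h^+,h}=-\theta_h,\qquad\gamma_{h,b}=-\min(y_{b,h^-},\ y_{b,h^+}-\theta_h).$$
Then $w(h^\pm,h,b)$ has weight $\max(\pm\phi_{h,b},0)$. The words of weight zero therefore span a non-empty proper face $F$ of $F_0$. Both words belonging to $(h,b)$ lie in $F$ exactly when $y_b\in h$. Hence $F$ determines the placement.

*Dimension.* Consider any function (3.2) that vanishes on $F$, and mark its coefficients with primes. Its value on $w(h^+,h,b)$ minus its value on $w(h^-,h,b)$ has the form
$$\phi'_{h,b}=y'_{b,h^+}-y'_{b,h^-}-\theta'_h,\qquad\text{where }y'_{b,t}=\eta'_{b,t}-\eta'_{b,0}.$$
We have $\phi'_{h,b}=0$ whenever $y_b\in h$. By translating all $y'_b$ and adjusting the $\theta'_h$, we may assume that $y'_b=0$ for the element placed at the origin in (3.1).

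Let $\theta'_{t,i}$ be the constant belonging to the hyperplane $y_t-y_0=i$, and let $\lambda$ be the one belonging to $y_2-y_1=1$. Then $y'_{b,t}=\theta'_{t,i}$ whenever $y_{b,t}=i$. The origin shows that $\theta'_{t,0}=0$, and that $\theta'_h=0$ for the hyperplanes $y_t-y_1=0$. The diagonal points in (3.1) now give $\theta'_{t,i}=\theta'_{1,i}$, and the other points in (3.1) give $\theta'_{2,i+1}-\theta'_{1,i}=\lambda$. Thus $\theta'_{t,i}=\lambda i$, and $\phi'=\lambda\phi$.

For each $(h,b)$, at least one of the two words lies in $F$. So the given function is $\lambda$ times the one that defines $F$, and $F$ is a facet of $F_0$. ∎

### 3.2 Facets for $T\le S$

**Proposition 3.2.** *For $S\ge3$ and $T\ge4$,*
$$f(S,T)\le S^2+2^{S+1}\binom{S^2+SN}{SN}\binom{3SN}{SN}^2.$$
*In particular, $\ln f(S,T)=O\big(ST\ln(2S/T)\big)$ for $4\le T\le S$.*

*Proof.* Let $F$ be a non-trivial facet, with normal $\mathbf c$ and potential $\pi$. Put $Z=\{v:\pi_{v,N}=0\}$. Consider the following equations in unknowns $\xi_{v,t}$:

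- (a) $\xi_{v,0}=0$ for all $v$, and $\xi_{v,N}=0$ for $v\in Z$;
- (b) $\xi_{j,t+1}-\xi_{i,t}=\xi_{j,t'+1}-\xi_{i,t'}$ whenever $\sigma_{ijt}=\sigma_{ijt'}=0$.

Every solution is a multiple of $\pi$. To see this, define $\tilde c_{ij}=\xi_{j,t+1}-\xi_{i,t}$, using any $t$ with $\sigma_{ijt}=0$. The words of $F$ end in $Z$, so $\tilde{\mathbf c}$ vanishes on them by telescoping. Hence $\tilde{\mathbf c}=\lambda\mathbf c$. Every pair $(v,t)$ is reached from time $0$ by steps of slack zero, so $\xi=\lambda\pi$.

Choose at most $SN$ of the equations (b) which, together with (a), have the same solutions. Each involves two slacks. Let $\Lambda$ be the sum of all these slacks, regarded as a linear form in the variables $c_{ij}$ and $\pi_{v,t}$.

Suppose that a non-trivial facet $F'$, with data $(\mathbf c',\pi')$, produces the same pair $(Z,\Lambda)$. Then $\Lambda(\mathbf c',\pi')=0$. Slacks are non-negative, so each slack chosen for $F$ vanishes at $(\mathbf c',\pi')$. Thus $\pi'$ satisfies (a) and the chosen equations, and $\pi'=\lambda\pi$. By (2.1), $\lambda\neq0$ and $F'$ is determined by the sign of $\lambda$. So at most two facets share a pair $(Z,\Lambda)$.

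There are $2^S$ choices for $Z$. The form $\Lambda$ is determined by a multiset of at most $SN$ transitions and by the multisets of its positive and negative $\pi$-terms. Each of the last two has at most $2SN$ elements, taken from a set of size $SN$. This proves the first bound. The second follows from $\binom{S^2+SN}{SN}\le\big(e(1+S/N)\big)^{SN}$ and $\binom{3SN}{SN}\le8^{SN}$. ∎

### 3.3 There are only $2^{O(S^2)}$ faces for every $T$

In this subsection self-loops are allowed. Let $\bar P\subset\mathbb R^{S^2}$ be the convex hull of the count vectors of all words of length $T\ge2$. The polytope $P_S^T$ is a face of $\bar P$. We shall represent each face of $\bar P$ by at most $S^2$ words, cut these words into standard pieces, and encode the result with $O(S^2)$ bits.

A walk from $u$ to $v$ with $\ell$ steps has *type* $\beta=(u,v,\ell)$, and we write $\ell_\beta=\ell$. The type is *closed* if $u=v$, and *open* otherwise. A vector $\mathbf c$ is *generic* if its entries are linearly independent over $\mathbb Q$.

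Given a generic $\mathbf c$, a *geodesic* is a walk of least weight among the walks of its type. Consecutive subwalks of a geodesic are geodesics. All geodesics of type $\beta$ have the same count vector, which we denote by $\mathbf g_\beta$.

The first lemma uses the exchange argument of [7, Lemma 3.1].

**Lemma 3.3.** *Every type of walk contains a geodesic of the form*
$$Q_0\,C_1^{k_1}\,Q_1\cdots C_r^{k_r}\,Q_r,\tag{3.3}$$
*where $r\geq 0$, the $Q_i$ are simple paths, the $C_i$ are simple cycles of pairwise different lengths, and $k_i\ge1$.*

*Proof.* First allow the $Q_i$ to be arbitrary walks. Among all such expressions of geodesics of the given type, choose one that minimizes $\sum|Q_i|$. If some $Q_i$ is not simple, it contains a simple cycle $D$ as a consecutive subwalk. If $|D|$ differs from every $|C_j|$, we make $D$ a new factor, which contradicts minimality.

Otherwise $|D|=|C_j|$ for some $j$. We may delete $D$ and add a copy of $C_j$, or delete a copy of $C_j$ and repeat $D$. Both operations preserve the type, and they change the weight by opposite amounts. So neither changes the weight, and the first contradicts minimality. ∎

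In (3.3), we let $C_0$ and $C_{r+1}$ be the walks with no steps at the initial and final states.

**Lemma 3.4.** *For every non-empty face $F$ of $\bar P$, there are a generic $\mathbf c$ and words $W_1,\dots,W_d$ of length $T$, with $d\le S^2$, such that:*

1. *$F$ is the smallest face containing $\mathbf a_{W_1},\dots,\mathbf a_{W_d}$.*
2. *Each $W_j$ is a concatenation of at most three walks of the form (3.3). In each of them, every $C_iQ_iC_{i+1}$ is a geodesic, and so is $C_iC_i$ when $k_i\ge2$.*
3. *In each $W_j$, at most one exponent exceeds $2S$.*

*Proof.* Let $F$ be the set of minimizers of $\mathbf c_0$. Choose a generic $\mathbf c$ so close to $\mathbf c_0$ that it preserves all strict inequalities between weights of walks with at most $N$ steps.

Take a word $w$ of $F$, with steps $e_1,\dots,e_N$, and let $s$ be its state after $t$ steps. Let $U_t$ be a $\mathbf c$-lightest walk with $t$ steps ending at $s$. Let $V_t$ be a $\mathbf c$-lightest walk with $N-t$ steps starting at $s$. These walks are also $\mathbf c_0$-lightest, so the words $U_{t-1}e_tV_t$ and $U_tV_t$ lie in $F$. Moreover,
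$$\mathbf a_w=\sum_{t=1}^{N}\mathbf a_{U_{t-1}e_tV_t}-\sum_{t=1}^{N-1}\mathbf a_{U_tV_t}.$$
Hence the linear span of $F$ has a basis of words of $F$, each a concatenation of at most three geodesics. Such a basis satisfies (1). After applying Lemma 3.3 to these geodesics, it also satisfies (2).

Suppose that $W_j$ has factors $C^k$ and $D^{k'}$ with $k,k'>2S$. Replace the exponents by $k-|D|$ and $k'+|C|$. This preserves (2) and adds $\delta=|C|\mathbf a_D-|D|\mathbf a_C$ to the count vector. The points $\mathbf a_{W_j}+i\delta$ for $i=-1,0,1,2$ are all count vectors of words. So the old and new count vectors lie in the same faces, and (1) is preserved. Repeating this with the same factor $D$ gives (3). ∎

Now give the states distinct *labels* $\rho(v)\in(0,1)$. A geodesic from $u$ to $v$ with at least one step is a *bridge* if

- no state occurs in it more than three times, and
- the state at each interior position has label at least $\max(\rho(u),\rho(v))$.

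These conditions depend only on the endpoints and the count vector, hence only on the type. Let $\mathcal B$ be the finite set of types of bridges.

Cutting a bridge with at least two steps at an interior position of smallest label produces two bridges. Fix one such splitting $\beta\mapsto(\beta_1,\beta_2)$ for each $\beta\in\mathcal B$ with $\ell_\beta\ge2$. Let $\nu_\beta$ be the number of times $\beta$ occurs as a part in these splittings. Then
$$\sum_{\beta\in\mathcal B}\nu_\beta\le2|\mathcal B|.\tag{3.4}$$
The next lemma is our form of the idea in [4].

**Lemma 3.5.** *The set $\mathcal B$ and the numbers $\nu_\beta$ determine the vectors $\mathbf g_\beta$ for all $\beta\in\mathcal B$, without knowledge of $\mathbf c$ or $\rho$.*

*Proof.* Suppose that a second choice of weights, labels and splittings $\beta\mapsto(\beta_1',\beta_2')$ gives the same $\mathcal B$ and $\nu$. Let $\mathbf g'_\beta$ be its vectors. Put $\mu(\beta)=\mathbf c\cdot\mathbf g_\beta$. For $\ell_\beta\ge2$ we have
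$$\mu(\beta_1)+\mu(\beta_2)=\mu(\beta)\le\mu(\beta_1')+\mu(\beta_2').$$
When these relations are summed over $\beta$, both outer sides become $\sum\nu_\beta\mu(\beta)$. So each inequality is an equality. Since $\mathbf c$ is generic, $\mathbf g_\beta=\mathbf g_{\beta_1'}+\mathbf g_{\beta_2'}$. The vectors $\mathbf g'_\beta$ satisfy the same recursion, and they agree with $\mathbf g_\beta$ when $\ell_\beta=1$. ∎

For $\beta=(u,v,\ell)$, put $\omega_\beta=\max(\rho(u),\rho(v))^2$. Also let
$$J=\{iN+j:\ i,j\in\mathbb Z,\ 0\le i\le S^2,\ |j|\le7S^5\}.$$
For $S\ge3$ we have $|J|\le S^{10}$.

**Lemma 3.6.** *Let $S\ge3$, and let $\mathbf c,W_1,\dots,W_d$ be as in Lemma 3.4. Choose the labels independently and uniformly in $(0,1)$. Then there are integers $n_\beta\ge0$, depending on the labels, such that*
$$\sum_j\mathbf a_{W_j}=\sum_{\beta\in\mathcal B}n_\beta\,\mathbf g_\beta,\qquad\mathbb E\sum_{\beta\in\mathcal B\text{ open}}n_\beta\,\omega_\beta\le36S^2,$$
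*and $\ell_\beta n_\beta\in J$ for every closed $\beta\in\mathcal B$.*

*Proof.* Consider one of the at most $3S^2$ expressions (3.3). For $0\le i\le r+1$, let $v_i$ be the state of smallest label on $C_i$, and split $C_i=C_i'C_i''$ at $v_i$. The expression decomposes into $k_i-1$ copies of each rotated cycle $C_i''C_i'$ and the walks
$$R_i=C_i''\,Q_i\,C_{i+1}'\qquad(0\le i\le r).$$
The rotated copies are closed bridges, by Lemma 3.4(2). Each $R_i$ is a geodesic from $v_i$ to $v_{i+1}$ in which no state occurs more than three times.

Call a position of $R_i$ a *left record* if its label is at most all earlier labels, and a *right record* if its label is at most all later labels. Cut $R_i$ at the first position of smallest label, at all left records before it, and at all right records after it. Every resulting piece is a bridge. Let $n_\beta$ count the pieces of type $\beta$ in all the $W_j$, including the rotated copies. This gives the first identity.

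For a piece to the left of the smallest label, $\omega$ is the squared label of its first position, and this position is a left record. Let $m$ be the number of states on $C_i$. List these $m$ states first, followed by the other states of $Q_iC_{i+1}$ in order of first appearance. This list does not depend on the labels. The state at a left record is either $v_i$, or it is the $j$-th entry for some $j>m$ and has the smallest label among the first $j$ entries. Each state occupies at most three positions, and $\int_0^1x^2(1-x)^{j-1}dx=\frac{2}{j(j+1)(j+2)}$. So the expected sum of $\omega$ over these pieces is at most
$$3\left(\frac{2}{(m+1)(m+2)}+\sum_{j>m}\frac{2}{j(j+1)(j+2)}\right)=\frac{9}{(m+1)(m+2)}.$$
The same bound holds for the pieces on the right, with $C_{i+1}$ in place of $C_i$. The cycles have different lengths, and $m=1$ for $C_0$ and $C_{r+1}$. One expression therefore contributes at most
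$$2\cdot\frac96+2\sum_{m\ge1}\frac{9}{(m+1)(m+2)}=12.$$
This proves the bound on the expectation.

Finally, each $W_j$ has at most $3S$ cycle factors and $3(S+1)$ simple paths. Discard the rotated copies of the factor whose exponent exceeds $2S$, if there is one. At most $3S\cdot2S^2+3(S^2-1)\le7S^3$ steps remain. So the number of steps of $W_j$ that lie in pieces of a given type is within $7S^3$ of either $0$ or $N$. Summing over $j$ gives $\ell_\beta n_\beta\in J$. ∎

**Theorem 3.7.** *There is an absolute constant $\kappa$ such that, for all $S\ge3$ and $T\ge2$, the polytopes $\bar P$ and $P_S^T$ have at most $e^{\kappa S^2}$ non-empty faces.*

*Proof.* Fix a non-empty face $F$ of $\bar P$, and apply Lemmas 3.4 and 3.6. For open $\beta\in\mathcal B$, put $n^*_\beta=1+n_\beta$. For closed $\beta\in\mathcal B$, let $n^*_\beta\in\{1,\dots,|J|\}$ be the position of $\ell_\beta n_\beta$ in the increasing list of elements of $J$.

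The *code* of $F$ is the set $\mathcal B$, together with the positive integers $1+\nu_\beta$ and $n_\beta^*$ for each $\beta\in\mathcal B$. For fixed $S$ and $T$, the code determines $\sum_j\mathbf a_{W_j}$ by Lemma 3.5. The coordinate sum of this vector is $dN$, so the code determines the average of the $\mathbf a_{W_j}$. Hence it determines $F$.

Define the *cost* of the code by
$$\Phi=\sum_{\beta\in\mathcal B}\ln\big(\ell_\beta\,(1+\nu_\beta)\,n^*_\beta\big).$$
We have $\ln(1+n)\le\ln(1/\omega)+n\omega$ for $0<\omega\le1$. Together with (3.4), this gives
$$\Phi\le\sum_{\beta\in\mathcal B\text{ open}}\Big(2+\ln\ell_\beta+\ln\frac1{\omega_\beta}+n_\beta\omega_\beta\Big)+\sum_{\beta\in\mathcal B\text{ closed}}\big(2+\ln\ell_\beta+10\ln S\big).$$

To estimate $\mathbb E\Phi$, fix a type $\beta=(u,v,\ell)$ whose geodesics visit no state more than three times. They visit $k$ distinct states, where $(\ell+1)/3\le k\le\ell+1$.

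If $\beta$ is open, then $\beta\in\mathcal B$ requires $u$ and $v$ to have the two smallest of these $k$ labels. This event has probability $\frac{2}{k(k-1)}\le\frac{36}{(\ell+1)^2}$. Given the event, $\sqrt{\omega_\beta}$ is distributed as the second smallest of $k$ uniform variables. So the conditional mean of $\ln(1/\omega_\beta)$ is $2(\frac12+\dots+\frac1k)\le2\ln(\ell+1)$.

If $\beta$ is closed, then $\beta\in\mathcal B$ has probability at most $1/k\le3/(\ell+1)$. Since $\ell<3S$, the expected number of closed types in $\mathcal B$ is at most $3S\ln(3S)$.

Adding these contributions, we find
$$\mathbb E\Phi\le S^2\sum_{\ell\ge1}\frac{36\,(2+3\ln(\ell+1))}{(\ell+1)^2}+36S^2+O(S\ln^2S)\le KS^2$$
for an absolute constant $K$. So every non-empty face has a code of cost at most $KS^2$.

It remains to count such codes. Sum over all finite sets of types with $\ell\ge1$, and over all choices of two positive integers for each member. We obtain
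$$\sum e^{-2\Phi}\le\prod_{\ell\ge1}\Big(1+\frac{\zeta(2)^2}{\ell^2}\Big)^{S^2}\le e^{\zeta(2)^3S^2}\le e^{5S^2}.$$
Hence at most $e^{(2K+5)S^2}$ codes have cost at most $KS^2$. ∎

### 3.4 Summary of the bounds

**Theorem 3.8.** *There are absolute constants $\kappa_1,\kappa_2>0$ such that, for all $S\ge3$ and $T\ge6$, with $\tau=\min(S,T)$,*
$$\kappa_1\,S\tau\ln\frac{2S}{\tau}\ \le\ \ln f(S,T)\ \le\ \kappa_2\,S\tau\ln\frac{2S}{\tau}.$$

*Proof.* The upper bound is Proposition 3.2 for $T\le S$, and Theorem 3.7 for $T\ge S$. For $S<32$, the lower bound follows from $f(S,T)\ge2$ once $\kappa_1$ is small enough. For $S\ge32$, apply Proposition 3.1 with
$$m=\min\big(T-4,\lfloor S/16\rfloor\big),\qquad q=\lfloor S/(8m)\rfloor,\qquad n=\lceil S/2\rceil.$$
Here $m,q\ge2$ and $\tau/32\le m\le\tau$. Also $q\ge S/(16\tau)$, so $2S/\tau\le32q\le q^6$. Therefore
$$\ln f(S,T)\ge mn\ln q\ge\frac1{384}\,S\tau\ln\frac{2S}{\tau}.\qquad∎$$

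## 4 Periodicity of the design polytope

### 4.1 The least period

Write $L_S=\operatorname{lcm}(1,\dots,S)$. The next proposition extends Kuo's periodicity of the number of vertices [7] to the face lattice. Results of the same kind for integer hulls appear in [2].

**Proposition 4.1.** *For fixed $S\ge2$ and all large $T$, the combinatorial type of $P_S^T$ depends only on $T$ modulo $L_S$.*

*Proof.* A vertex $\mathbf x$ of $P_S^T$ is also a vertex of $\bar P$, so it is the unique minimizer of a generic weight. By Lemma 3.3, it is the count vector of a word (3.3). If two exponents exceeded $S$, the exchange in the proof of Lemma 3.4 would give count vectors $\mathbf x\pm\delta$. Here $\delta\ne0$, because the two cycles have different supports. This is impossible for a vertex.

So for $N>S^3+S^2$, every vertex has the form
$$\mathbf a_U+\frac{N-|U|}{|C|}\,\mathbf a_C,\tag{4.1}$$
where $U$ is a walk without self-loops with $|U|\le S^3+S^2$, the simple cycle $C$ occurs in $U$, and $|C|$ divides $N-|U|$. Conversely, each vector (4.1) is a column of the design matrix.

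The finite set of admissible pairs $(U,C)$ depends only on $N$ modulo $L_S$. On a residue class, each minor of the matrix with columns (4.1) is a polynomial in $N$, so its sign is eventually constant. These signs determine the oriented matroid of the columns, and hence the face lattice [11, Lecture 6]. ∎

To show that no smaller period occurs, we use the symmetry of the polytope. For $k\ge2$, let $b_k(N)$ be the number of vertices of $P_k^{N+1}$ whose words visit all $k$ states.

**Lemma 4.2.** *Modulo $k!$, the number $b_k(N)$ is congruent to $(k-1)!$ if $k\mid N$, and to $0$ otherwise.*

*Proof.* First let $\mathbf x$ be such a vertex that comes from a closed word. Suppose that the word leaves some state by two different transitions. After rotation it is $w_1w_2$, where $w_1$ and $w_2$ are closed walks with different first steps. Read $w_1w_1w_2w_2$ cyclically. Any $N$ consecutive steps and the remaining $N$ steps form two words whose count vectors sum to $2\mathbf x$. As $\mathbf x$ is a vertex, both count vectors equal $\mathbf x$. Comparing neighboring windows shows that steps at distance $N$ are equal. But the first steps of the second $w_1$ and the second $w_2$ are at distance $N$, a contradiction.

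Hence $\mathbf x$ is a multiple of a simple cycle on all $k$ states, and $k\mid N$. Conversely, if $k\mid N$, each of the $(k-1)!$ such cycles supports exactly one column, and this column is a vertex.

It remains to show that the symmetric group $\mathfrak S_k$ acts freely on the other vertices counted by $b_k(N)$. Let $\mathbf x=\mathbf a_w$ be one of them, and suppose that a permutation $\gamma\ne1$ fixes it. The differences $x_{i+}-x_{+i}$ identify the initial and final states of $w$, so $\gamma$ fixes both. By averaging, $\mathbf x$ is the unique minimizer of a $\gamma$-invariant weight.

Since $w$ visits every state, it has a subwalk whose endpoints are fixed by $\gamma$ and whose interior is non-empty and consists of moved states. Apply $\gamma$ to this subwalk alone. The weight is unchanged. The count vector changes, because the subwalk has exactly one step from a fixed state to a moved state, and $\gamma$ alters that step. This contradicts uniqueness. ∎

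**Theorem 4.3.** *Let $S\ge3$. As functions of $T$, the combinatorial type, the $f$-vector and the number of vertices of $P_S^T$ all have least eventual period $L_S$.*

*Proof.* By Proposition 4.1, it suffices to show that $L_S/p$ is not an eventual period of the number of vertices for any prime $p\le S$. This number is
$$v_S(N)=\sum_{k=2}^S\binom Sk\,b_k(N).$$
Applying this formula and Proposition 4.1 to $k$ states, we see by induction that $L_k$ is an eventual period of $b_k$.

Let $q$ be the largest power of $p$ not exceeding $S$. Take a large multiple $N$ of $L_S$, and put $N'=N+L_S/p$. For $k<q$, the number $L_k$ divides $L_S/p$, so $b_k(N)=b_k(N')$. Every $k\le S$ divides $N$, and it divides $N'$ exactly when $q\nmid k$. Write $(a)_k=a(a-1)\cdots(a-k+1)$. By Lemma 4.2, there are integers $z_k$ with
$$v_S(N)-v_S(N')=\sum_{k=q}^S(S)_k\,z_k+\sum_{1\le j\le S/q}\frac{(S)_{jq}}{jq}.$$
After multiplication by $q/(S)_q$, the right side becomes
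$$q\sum_{k=q}^S(S-q)_{k-q}\,z_k\ +\ 1\ +\sum_{2\le j\le S/q}\frac{(S-q)_{(j-1)q}}{j}.$$
Every denominator $j$ is less than $p$. Every numerator in the last sum is a product of at least $q$ consecutive integers, so it is divisible by $p$. The expression is therefore congruent to $1$ modulo $p$, and $v_S(N)\ne v_S(N')$. ∎

### 4.2 The number of facets need not stabilize

For three states, the polytope has least period 6, and yet its number of facets is constant. This coincidence does not persist.

**Theorem 4.4.** *Let $S-1=p^a$, where $p$ is an odd prime and $a\ge1$. For $T\ge6$,*
$$f(S,T)\equiv\begin{cases}2\pmod p&\text{if $T$ is even},\\4\pmod p&\text{if $T$ is odd}.\end{cases}$$
*In particular, $f(S,T)\ne f(S,T+1)$.*

*Proof.* Let $\Gamma$ be a cyclic group of order $p^a$ that fixes state $1$ and acts transitively on $B=\{2,\dots,S\}$. Modulo $p$, the number of facets equals the number of $\Gamma$-invariant facets, which we now count.

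An invariant facet has an invariant normal $\mathbf c$, so it is non-trivial. Its potentials $\pi_{v,t}$ are the same for all $v\in B$. By (2.1), $\mathbf c$ is constant on each of the three classes of transitions $1\to B$, $B\to1$ and $B\to B$. On $P_S^T$ it is thus an affine function of
$$(y,z)=(x_{1+},\,x_{+1}).$$
The values of $(y,z)$ on words are the non-negative integer pairs with $|y-z|\le1$ and $y+z\le N$. All these pairs occur, since any number of steps within $B$ can be inserted at a visit to $B$. The edges of their convex hull lie on the following lines.

| $N$ | lines |
|---|---|
| odd | $y=0,\quad z=0,\quad y-z=\pm1,\quad y+z=N$ |
| even | $y=0,\quad z=0,\quad y-z=\pm1,\quad y=N/2,\quad z=N/2$ |

The preimage of a vertex of this polygon has codimension at least two, so an invariant facet is the preimage of an edge. The preimages of $y=0$, $z=0$ and $y+z=N$ are invariant and lie in coordinate hyperplanes, so they are not facets.

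We claim that the remaining edges give facets. Reversing words exchanges $y$ and $z$, so there are two cases. In each, it suffices to show that any $\mathbf c'$ vanishing on the preimage is constant on the three classes. Such a $\mathbf c'$ is then an affine function of $(y,z)$ vanishing on the edge, so it is unique up to a scalar.

*The edge $y-z=1$.* Its words start at $1$ and end in $B$. Varying the last state shows that, for every $i$, the entry $c'_{ij}$ has one value $\alpha_i$ for all $j\in B\setminus\{i\}$. Words with a common beginning that end in $1\,i\,j$ show that $\alpha_i$ is the same for all $i\in B$. Words with a common beginning that end in $1\,i\,1\,j$ show that $c'_{i1}$ is the same for all $i\in B$. These words exist because $N\ge5$.

*The edge $y=N/2$, for even $N$.* It contains all words $i\,1\cdots1\,j$ that alternate between $B$ and $1$. Varying $i$ and $j$ shows that $c'_{i1}$ and $c'_{1j}$ are constant. It also contains the words that start at $1$, alternate for $N-2$ steps, and end in $1\,i\,j$ with $i,j\in B$. Hence $\mathbf c'$ is constant on $B\to B$.

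So there are two invariant facets when $N$ is odd, and four when $N$ is even. ∎

## 5 Discussion

Theorem 3.7 was proved with self-loops allowed, so it covers every pattern of forbidden transitions. It also covers the model with initial parameters. That polytope is the face of the polytope for $S+1$ states and time $T+1$ in which every word starts at the extra state and never returns to it. Thus all four variants of the THMC model considered in [6] have at most $2^{O(S^2)}$ faces, uniformly in $T$.

The constants in Theorem 3.8 are far apart. We do not know whether $S^{-2}\ln f(S,T)$ converges as $S\to\infty$ with $T$ sufficiently large in terms of $S$. We have also not estimated the time at which the periodicity in Theorem 4.3 begins.

Theorem 4.4 applies to $S=4,6,8,10,12,14,18,\dots$, and the first case it leaves open is $S=5$. We expect three states to be the only exception.

**Conjecture 5.1.** *For every $S\ge4$, the number of facets of $P_S^T$ is not eventually constant in $T$.*
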